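\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\aon}{\alpha_{\mathrm{on}}}

\title{Maximizing Arbitrary Submodular Functions\\over General Matroids with Feasible Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the maximization of a real-valued submodular function over the independent sets of a matroid, with no assumption on its sign, monotonicity or curvature. Existing constant-factor analyses of non-monotone objectives rely on nonnegativity at infeasible points, even when all their queries are feasible. We remove this assumption for every matroid. A randomized polynomial-time algorithm that evaluates only independent sets returns a set $S$ with $\E f(S)-f_{\min}\ge0.1562\,(f_{\max}-f_{\min})$, where both extremes are taken over independent sets. The coefficient is within one percent of the best possible, since exceeding $4^{-4/3}<0.1575$ takes exponentially many queries. For the intersection of $p$ matroids the coefficient is at least $1/(8p)$, which is optimal up to a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The algorithm is a Markov chain that inserts elements greedily and deletes them at random. The deletions keep a fixed share of every feasible set compatible with the state, so the whole analysis takes place on feasible sets. A second algorithm handles adversarial sequences of rewards over any matroid with coefficient $0.026$. Its approximate regret is $O(\sqrt T)$ with two feasible value queries per round and $O(T^{4/5})$ under bandit feedback.
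\end{abstract}

\section{Introduction}\label{sec:introduction}
Submodular functions describe rewards with diminishing returns, such as coverage, entropy, and revenue net of congestion costs. Matroids describe constraints such as quotas, acyclicity and linear independence. A submodular reward is non-monotone when adding an element can lower it. Losses then grow with the set, so a reward that is positive on all feasible sets can be very negative on larger ones.

The theory of non-monotone maximization excludes this behavior by assuming nonnegativity on all sets. Under that assumption, \citet{chen2026threshold} determine the optimal coefficient $\chi\in[0.4641,0.4705]$ for matroids and for down-closed convex sets. \citet{aggarwal2026feasible} observe that infeasible allocations often cannot be evaluated. For continuous objectives they attain $0.4013$, online, with feasible queries only. Their proof still uses nonnegativity at infeasible points, and no feasible query can check that hypothesis. We ask what can be guaranteed when the hypotheses, as well as the queries, are confined to the feasible region. For every matroid and every submodular $f$, we find in polynomial time an independent set $S$ with
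\begin{equation}\label{eq:introresult}
\E f(S)-f_{\min}\ \ge\ 0.1562\,(f_{\max}-f_{\min}),
\end{equation}
where $f_{\min}$ and $f_{\max}$ are the extreme values of $f$ on independent sets. If $f$ is nonnegative on independent sets, then $\E f(S)\ge0.1562f_{\max}$. To our knowledge, no positive constant had been published for this problem. The optimal coefficient is at most $0.1575$, and we do not close the remaining gap.

\paragraph{Why the sign assumption matters.}
The usual remedy for negative values is to add a constant $C$. A coefficient $\alpha$ then guarantees only $\alpha f_{\max}-(1-\alpha)C$, and $C$ is determined by the worst infeasible set. For $f(S)=|S|(k-|S|)$ on $n$ elements, with the constraint $|S|\le k$, the feasible values lie in $[0,k^2/4]$ while $C=n(n-k)$. Sometimes no constant works. The logarithm of the Gram determinant of a set of vectors is submodular, and it is finite exactly on the independent sets of their linear matroid. Guarantee \eqref{eq:introresult} applies to both examples and is unchanged when a constant is added to $f$.

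\paragraph{Why general matroids are difficult.}
The standard route to a matroid constraint is the multilinear extension, which averages $f$ over infeasible sets. Those values may now be arbitrarily negative. The standard comparison with the union of the current set and an optimum $O$ fails for the same reason. One can instead compare with a part of $O$ that fits beside the current set. For a partition matroid, a fixed pairing of elements identifies that part. In general, no pairing of two bases permits all simultaneous exchanges, as the graphic matroid of $K_4$ shows. The part that fits is then correlated with the current set, and hence with the marginal values. Sampling sparsely from the matroid polytope does not help. Join the endpoints of an edge by many paths of length two, and sample the path edges independently with any fixed probability. The sample spans that edge with probability close to one.

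\paragraph{What the analysis needs.}
The algorithm holds a feasible set $Y$ and outputs a random subset of it. The unused part of $Y$ serves as a witness: nonnegativity at $Y\cup R$ limits the harm that the output does to any $R$ that fits beside $Y$. Two properties are required. The elements of $Y$ must be as valuable as the best elements that could be added to it, which calls for choices that depend on $f$. At the same time, $Y$ must leave room for a fixed share of every feasible set, whatever those choices are.

\paragraph{How the coefficient $0.1562$ is obtained.}
We insert each element of a best feasible extension of $Y$ at rate $\lambda$, and delete each element of $Y$ at rate one. A rank argument shows that this chain leaves room for a share $1/(1+\lambda)$ of every feasible set. The drift of a potential function then bounds the approximation gap of the output. The potential is bounded, so its average drift tends to zero. The resulting coefficient is
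\[
\frac1{1+\lambda}\Bigl(1-\frac{\ln(1+\lambda)}{\lambda}\Bigr),
\]
which equals $0.156225\ldots$ at $\lambda=4/3$. No bound on the mixing time of the chain is needed.

\paragraph{Contributions.} Table~\ref{tab:comparison} places the results next to earlier ones.

\noindent 1. Theorem~\ref{thm:offline} proves \eqref{eq:introresult} for every matroid, with polynomially many queries, all at independent sets. Its main ingredient is Lemma~\ref{lem:chain}, which holds for every insertion rule. A hidden-set argument (Proposition~\ref{prop:upper}) shows that the coefficient is within one percent of optimal, even among algorithms that query infeasible sets.

\noindent 2. The same theorem gives coefficient $1/(8p)$ for the intersection of $p$ matroids. Up to a constant factor, arbitrary submodular objectives are therefore as approximable under these constraints as linear ones.

\noindent 3. Theorem~\ref{thm:regret} and Corollary~\ref{cor:bandit} give a constant coefficient against adversarial sequences, over every matroid and in polynomial time. The proof uses a second-moment bound for random subsets of weighted random bases (Lemma~\ref{lem:moment}). The online coefficient is well below the offline one.

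\begin{table}[ht]
\caption{Coefficients for non-monotone objectives. In the last three rows, values are measured from the minimum over feasible sets, and nothing is assumed about infeasible sets.}
\label{tab:comparison}
\centering\small
\begin{tabular}{lllll}
\toprule
Setting & Nonnegativity & Queries & Reference & Coefficient\\
\midrule
Offline, matroid & all sets & any & \citet{chen2026threshold} & $\chi-\varepsilon$\\
Online, down-closed convex & whole cube & feasible & \citet{aggarwal2026feasible} & $0.4013$\\
\midrule
Offline, matroid & not assumed & feasible & This work & $\mathbf{0.1562}$\\
Offline, $p$ matroids & not assumed & feasible & This work & $1/(8p)$\\
Online or bandit, matroid & not assumed & feasible & This work & $0.026$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}\label{sec:related}

\paragraph{Nonnegative objectives and feasible queries.}
For nonnegative submodular functions over a matroid, the coefficient rose from $1/e$ \citep{feldman2011unified} through $0.401$ \citep{buchbinder2024bounds}, $4/9$ \citep{aggarwal2026geometry} and $2\sqrt3-3$ \citep{aggarwal2026du} to the threshold $\chi$. \citet{aggarwal2026feasible} restrict the queries to the feasible set in the continuous non-monotone problem. \citet{pedramfar2026origin} find the optimal coefficients for monotone objectives under that restriction, including set functions queried at independent sets. These papers assume the structure of the objective on the whole cube.

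\paragraph{Objectives of either sign.}
\citet{sviridenko2017optimal}, \citet{harshaw2019submodular} and \citet{qi2022sums} treat the sum of a nonnegative submodular function and a linear function, with a separate coefficient for each part. \citet{chen2026curvature} allow any submodular function and give guarantees that depend on a curvature parameter along the trajectory of the algorithm. These guarantees are incomparable with \eqref{eq:introresult}. \citet{ward2016maximizing} study functions that are nonnegative and submodular only on the independent sets of a partition matroid, under an additional monotonicity condition. Measuring error against the range of feasible values is standard in nonconvex optimization \citep{vavasis1992approximation}.

\paragraph{Techniques.}
Inserting a random element of a best residual base is the step of residual random greedy \citep{buchbinder2014cardinality}. Our potential has the integral form introduced by \citet{filmus2014monotone}. \citet{pedramfar2026origin} estimate the changes of such a potential from queries at independent sets. Proposition~\ref{prop:room} converts expected ranks into weights by a greedy scan, as is usual for contention resolution \citep{chekuri2014submodular}. The online analysis follows the reduction to linear optimization of \citet{pedramfar2024linear}, with a random action as in \citet{aggarwal2026feasible}. Lemma~\ref{lem:moment} combines the log-concavity theorem of \citet{anari2021logconcave} with a process that reveals a base gradually, in the spirit of localization schemes \citep{chen2022localization}. The upper bound uses the hiding method of \citet{feige2011maximizing} and \citet{vondrak2013symmetry}.

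\section{Problem and feedback model}\label{sec:setup}
Let $N$ be a ground set with $n\ge2$ elements. Let $M_1,\ldots,M_p$ be matroids on $N$, given by independence oracles, with rank functions $r_1,\ldots,r_p$. A set is feasible when it is independent in all of them, and $\I$ is the family of feasible sets. Put $k=\min_jr_j(N)$ and assume $k\ge1$. We write $A+e$ and $A-e$ for insertion and deletion, $f(e\mid A)=f(A+e)-f(A)$, $z(A)=\sum_{e\in A}z_e$ for a vector $z$, and $a_\pm=\max\{\pm a,0\}$. The random set $A(\theta)$ contains each element of $A$ independently with probability $\theta$.

The objective is a function $f:\I\to\R$ that is submodular on $\I$:
\begin{equation}\label{eq:submodular}
f(e\mid A)\ge f(e\mid B)\qquad\text{whenever }A\subseteq B,\ e\notin B,\ B+e\in\I.
\end{equation}
A query at $S\in\I$ returns $f(S)$. Let $\Delta=f_{\max}-f_{\min}$. An algorithm has coefficient $\alpha$ if its output $S\in\I$ satisfies $\E f(S)\ge f_{\min}+\alpha\Delta$. The offline algorithm uses only differences of values, so its analysis may assume $f_{\min}=0$. From now on $f\ge0$ on $\I$.

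This model is equivalent to maximizing an arbitrary submodular function on $2^N$. Indeed, scale $f$ so that its values lie in $[0,1]$, and set
\begin{equation}\label{eq:extension}
f(A)=-3^{|A|}\qquad(A\notin\I).
\end{equation}
If $a,b\notin A$ are distinct and $A+a+b\notin\I$, then
\[
f(A+a)+f(A+b)\ge-2\cdot3^{|A|+1}\ge1-3^{|A|+2}\ge f(A)+f(A+a+b).
\]
So the extension is submodular, and its new values reveal nothing about the old ones.

In the online problem $p=1$. An oblivious adversary chooses functions $f_1,\ldots,f_T:\I\to[0,1]$ that satisfy \eqref{eq:submodular}. In round $t$ the learner plays $S_t\in\I$ and then queries $f_t$ at two feasible sets. Under bandit feedback it sees $f_t(S_t)$ and nothing else. Its performance is measured by
\[
\Reg_\alpha(T)=\alpha\max_{O\in\I}\sum_{t=1}^Tf_t(O)-\E\sum_{t=1}^Tf_t(S_t).
\]

For $Y\in\I$, let $g_Y(\theta)=\E f(Y(\theta))$. Differentiating this polynomial gives
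\begin{equation}\label{eq:derivative}
g_Y'(\theta)=\sum_{y\in Y}\E f\bigl(y\mid(Y-y)(\theta)\bigr).
\end{equation}
The following two facts are standard for functions on $2^N$. We include the proofs to show that they involve feasible sets only.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $Y$ and $R$ are disjoint and $Y\cup R\in\I$, then for $\theta\in[0,1]$,
\begin{equation}\label{eq:tangent}
\sum_{o\in R}\E f(o\mid Y(\theta))\ge(1-\theta)f(R)-g_Y(\theta).
\end{equation}
\item[(b)] Every $O\in\I$ has a subset $O^+$, with positive weights $\omega$, for which the following holds. If $u\in[0,1]$ and a random set $R\subseteq O^+$ satisfies $\E\,\omega(R)\ge u\,\omega(O^+)$, then $\E f(R)\ge uf(O)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $h(\theta)=\E f(R\cup Y(\theta))$. Its derivative $\sum_{y\in Y}\E f(y\mid R\cup(Y-y)(\theta))$ is nonincreasing by \eqref{eq:submodular}. Thus $h$ is concave, and $h(1)\ge0$ gives $h(\theta)\ge(1-\theta)f(R)$. By \eqref{eq:submodular} again, the left side of \eqref{eq:tangent} is at least $h(\theta)-g_Y(\theta)$.

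(b) Order $O$, let $\omega_o$ be the marginal value of $o$ given its predecessors, and put $O^+=\{o:\omega_o>0\}$. Then $f(O)\le f(\emptyset)+\omega(O^+)$. For $R\subseteq O^+$, adding its elements in the same order gives $f(R)\ge f(\emptyset)+\omega(R)$. Take expectations and use $f(\emptyset)\ge0$.
\end{proof}

\section{A comparison that uses only feasible sets}\label{sec:comparison}
This section compares a random subset of a state $Y$ with a feasible set $O$. We first select a part $R$ of $O$ that fits beside $Y$, and then compare with $R$.

\subsection{Random sets that leave room}\label{sec:room}
For $A,Y\in\I$, let
\[
\rho_j(A,Y)=r_j(Y\cup A)-|Y|.
\]
This is the largest number of elements of $A\setminus Y$ that can be added to $Y$ in $M_j$. A random feasible set $Y$ \emph{leaves room $1-q$} if
\begin{equation}\label{eq:room}
\E\,\rho_j(A,Y)\ge(1-q)|A|\qquad\text{for all }A\in\I\text{ and all }j.
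\end{equation}

\begin{proposition}\label{prop:room}
Let $O\in\I$ have positive weights $\omega$. There is a map that assigns to each $Y\in\I$ a set $R(Y)\subseteq O\setminus Y$ with $Y\cup R(Y)\in\I$, such that
\[
\E\,\omega(R(Y))\ge(1-pq)\,\omega(O)
\]
whenever $Y$ leaves room $1-q$.
\end{proposition}
\begin{proof}
Fix $j$ and $Y$. Scan $O\setminus Y$ in order of decreasing weight. Keep an element if, together with $Y$ and the elements already kept, it is independent in $M_j$. Call the result $R_j$. For $s\ge0$ put $A_s=\{o\in O:\omega_o>s\}$. The set $A_s\setminus Y$ is an initial segment of the scan, so $|R_j\cap A_s|=\rho_j(A_s,Y)$. Hence
\[
\E\,\omega(R_j)=\int_0^\infty\E\,\rho_j(A_s,Y)\,ds\ge(1-q)\int_0^\infty|A_s|\,ds=(1-q)\,\omega(O).
\]
Let $R(Y)=\bigcap_jR_j$. Then $Y\cup R(Y)\in\I$, and $\omega(O\setminus R(Y))\le\sum_j\omega(O\setminus R_j)$ has expectation at most $pq\,\omega(O)$.
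\end{proof}

\subsection{The comparison at one state}\label{sec:state}
Fix $\lambda>0$ and put
\begin{equation}\label{eq:parameters}
q=\frac{\lambda}{1+\lambda},\qquad
\theta_*=\frac{\ln(1+\lambda)}{\lambda},\qquad
m(\theta)=\frac{e^{\lambda\theta}}{1+\lambda}.
\end{equation}
Then $0<\theta_*<1$, $m'=\lambda m$ and $m(\theta_*)=1$. For $Y\in\I$, and for $e\notin Y$ with $Y+e\in\I$, define
\begin{equation}\label{eq:potential}
\Phi(Y)=\int_0^{\theta_*}m(\theta)\frac{g_Y(\theta)-f(\emptyset)}{\theta}\,d\theta,
\qquad
w_Y(e)=\int_0^{\theta_*}m(\theta)\,\E f(e\mid Y(\theta))\,d\theta.
\end{equation}
Set $w_Y(e)=0$ for all other $e$. We have $g_{Y+e}(\theta)-g_Y(\theta)=\theta\,\E f(e\mid Y(\theta))$. Also, $Y(\theta)$ is nonempty with probability at most $\min\{1,k\theta\}$. Therefore
\begin{equation}\label{eq:potentialfacts}
\Phi(Y+e)-\Phi(Y)=w_Y(e),\qquad \Phi(\emptyset)=0,\qquad \Phi(Y)\le(1+\ln k)\Delta.
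\end{equation}

The next proposition bounds the gap of the output $Y(\theta_*)$ by the rate at which $\Phi$ would grow if $R$ were inserted at rate $\lambda$ and $Y$ were deleted at rate one.

\begin{proposition}\label{prop:comparison}
If $Y$ and $R$ are disjoint and $Y\cup R\in\I$, then
\begin{equation}\label{eq:comparison}
(1-\theta_*)f(R)-g_Y(\theta_*)\le\lambda\sum_{o\in R}w_Y(o)-\sum_{y\in Y}w_{Y-y}(y).
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{eq:tangent} and \eqref{eq:derivative}, the right side is at least
\[
f(R)\int_0^{\theta_*}\lambda m(\theta)(1-\theta)\,d\theta-\int_0^{\theta_*}m(\theta)\bigl(\lambda g_Y(\theta)+g_Y'(\theta)\bigr)\,d\theta.
\]
The second integrand is $(mg_Y)'$, so the second integral equals $g_Y(\theta_*)-m(0)f(\emptyset)\le g_Y(\theta_*)$. Integrating the first by parts gives
\[
(1-\theta_*)-m(0)+\frac{1-m(0)}{\lambda}=1-\theta_*,
\]
because $m(0)=1/(1+\lambda)$.
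\end{proof}

Inequality \eqref{eq:comparison} holds for each pair $(Y,R)$ separately. It therefore tolerates any dependence of $R$ on $Y$, provided that the algorithm chooses its insertions anew at each state.

\section{The offline algorithm and its guarantees}\label{sec:offline}

\subsection{The insertion and deletion chain}\label{sec:chain}
The fractional extensions of $Y\in\I$ form the polytope
\[
P_Y=\bigl\{z\in\R_{\ge0}^{N\setminus Y}:\ z(C)\le r_j(Y\cup C)-|Y|\ \text{ for all }j\text{ and }C\subseteq N\setminus Y\bigr\}.
\]
It contains the indicator vector $\one_R$ of every $R\subseteq N\setminus Y$ with $Y\cup R\in\I$. Each $z\in P_Y$ has coordinate sum at most $k$, and $z_e>0$ implies $Y+e\in\I$. For $p=1$ the greedy algorithm maximizes linear functions over $P_Y$. For general $p$ the ellipsoid method does so in polynomial time \citep{grotschel1988geometric}.

Put $\Lambda=(1+\lambda)k$. A \emph{step from $Y$ with $z\in P_Y$} moves to $Y+e$ with probability $\lambda z_e/\Lambda$ for each $e\notin Y$, moves to $Y-y$ with probability $1/\Lambda$ for each $y\in Y$, and otherwise stays at $Y$. These probabilities sum to at most one, and the new state is feasible.

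\begin{lemma}\label{lem:chain}
Let $Y_0=\emptyset$, and obtain $Y_{t+1}$ by a step from $Y_t$ with some $z_t\in P_{Y_t}$. The choice of $z_t$ may be random and may depend on the past in any way. Then every $Y_t$ leaves room $1-q=1/(1+\lambda)$.
\end{lemma}
\begin{proof}
Fix $A\in\I$ and $j$, and write $\rho(Y)=\rho_j(A,Y)$. Consider a step from $Y$ with $z$.

Let $C$ consist of the elements outside $Y$ that are spanned by $Y\cup A$ in $M_j$. Inserting $e$ lowers $\rho$ by one if $e\in C$ and leaves it unchanged otherwise. The constraint of $P_Y$ for $C$ gives $z(C)\le\rho(Y)$. So $\rho$ falls with probability at most $\lambda\rho(Y)/\Lambda$.

A deletion never lowers $\rho$. Extend $A$ to a basis $A\cup Y'$ of $Y\cup A$ in $M_j$, with $Y'\subseteq Y\setminus A$. Deleting an element of $Y\setminus Y'$ from $Y$ leaves $r_j(Y\cup A)$ unchanged, and hence raises $\rho$ by one. The number of these elements is
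\[
|Y|-\bigl(r_j(Y\cup A)-|A|\bigr)=|A|-\rho(Y).
\]
So $\rho$ rises with probability at least $(|A|-\rho(Y))/\Lambda$. The two bounds give
\[
\E\,\rho(Y_{t+1})\ge\Bigl(1-\frac1k\Bigr)\E\,\rho(Y_t)+\frac1k\cdot\frac{|A|}{1+\lambda}.
\]
Since $\rho(Y_0)=|A|$, induction proves \eqref{eq:room}.
\end{proof}

Algorithm~\ref{alg:offline} runs this chain and chooses $z_t$ to maximize an estimate of $\ip{w_{Y_t}}{z}$.

\begin{algorithm}[ht]
\caption{Greedy insertion with random deletion}\label{alg:offline}
\DontPrintSemicolon
\KwIn{Value and independence oracles, rate $\lambda$, accuracy $\varepsilon\in(0,1)$.}
Set $I=\lceil2\Lambda(1+\ln k)/\varepsilon\rceil$, $J=\lceil32\lambda^2k^2\ln(2n)/\varepsilon^2\rceil$ and $Y_0=\emptyset$.\;
\For{$t=0,\ldots,I-1$}{
For each $e\notin Y_t$ with $Y_t+e\in\I$, let $\widehat w_t(e)$ be the mean of $J$ independent samples of $\theta_*m(\theta)f(e\mid Y_t(\theta))$, with $\theta$ uniform on $[0,\theta_*]$. Set the other entries to zero.\;
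Choose $z_t\in P_{Y_t}$ to maximize $\ip{\widehat w_t}{z}$.\;
Obtain $Y_{t+1}$ by a step from $Y_t$ with $z_t$.\;
}
Draw $\tau$ uniformly from $\{0,\ldots,I-1\}$ and return $S=Y_\tau(\theta_*)$.\;
\end{algorithm}

\subsection{Approximation guarantee}\label{sec:guarantee}

\begin{theorem}\label{thm:offline}
Let $0<\lambda\le4/3$ satisfy $pq\le1$, and put $\alpha=(1-pq)(1-\theta_*)$. For every $f:\I\to\R$ that satisfies \eqref{eq:submodular}, Algorithm~\ref{alg:offline} makes $O(nk^3\varepsilon^{-3}\log^2n)$ value queries, all at feasible sets, and returns $S\in\I$ with
\[
\E f(S)-f_{\min}\ge(\alpha-\varepsilon)(f_{\max}-f_{\min}).
\]
For $p=1$ and $\lambda=4/3$, we have $\alpha=\frac37\bigl(1-\frac34\ln\frac73\bigr)>0.15622$. For any $p$ and $\lambda=1/(2p-1)$, we have $\alpha\ge\frac1{8p}+\frac1{48p^2}$.
\end{theorem}
\begin{proof}
There are at most $2nIJ$ queries, and each is a subset of a feasible set $Y_t+e$. Assume $f_{\min}=0$ and let $O$ be a maximizer, so that $f(O)=\Delta$. Apply Proposition~\ref{prop:room} to the weighted set $O^+$ of Lemma~\ref{lem:basic}(b), and put $R_t=R(Y_t)$. By Lemma~\ref{lem:chain},
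\begin{equation}\label{eq:survivor}
\E f(R_t)\ge(1-pq)\Delta.
\end{equation}

Let $\xi_t=\max_e|\widehat w_t(e)-w_{Y_t}(e)|$. Given $Y_t$, each sample is unbiased and lies in $[-\Delta,\Delta]$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give $\E\xi_t\le\Delta\sqrt{2\ln(2n)/J}$. By the choice of $J$, $2\lambda k\,\E\xi_t\le\varepsilon\Delta/2$. Both $z_t$ and $\one_{R_t}$ lie in $P_{Y_t}$ and have coordinate sum at most $k$, so
\[
\ip{w_{Y_t}}{z_t}\ge\sum_{o\in R_t}w_{Y_t}(o)-2k\xi_t.
\]
The definition of a step, \eqref{eq:potentialfacts} and Proposition~\ref{prop:comparison} now give
\begin{align*}
\Lambda\,\E\bigl[\Phi(Y_{t+1})-\Phi(Y_t)\bigr]
&=\E\Bigl[\lambda\ip{w_{Y_t}}{z_t}-\sum_{y\in Y_t}w_{Y_t-y}(y)\Bigr]\\
&\ge(1-\theta_*)\,\E f(R_t)-\E\,g_{Y_t}(\theta_*)-\varepsilon\Delta/2.
\end{align*}
Average over $t$. The left side telescopes to $\Lambda\,\E\Phi(Y_I)/I$, which is at most $\varepsilon\Delta/2$ by \eqref{eq:potentialfacts}. The average of $\E\,g_{Y_t}(\theta_*)$ is $\E f(S)$. With \eqref{eq:survivor}, this proves $\E f(S)\ge(\alpha-\varepsilon)\Delta$.

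For $\lambda=4/3$ we have $1-q=3/7$, and $\ln(7/3)<0.8473$ gives the stated bound. In general,
\[
1-\theta_*=1+\frac{(1-q)\ln(1-q)}{q}=\sum_{i\ge1}\frac{q^i}{i(i+1)}\ge\frac q2+\frac{q^2}6.
\]
For $\lambda=1/(2p-1)$ we have $q=1/(2p)$ and $1-pq=1/2$, which gives the last claim.
\end{proof}

Taking $\varepsilon=2\cdot10^{-5}$ proves \eqref{eq:introresult}, and taking $\varepsilon=1/(48p^2)$ gives coefficient $1/(8p)$.

\subsection{Upper bounds}\label{sec:upper}
The order $1/p$ cannot be improved. The function $f(S)=|S|$ has $f_{\min}=0$, and maximizing it over $p$ matroids includes $p$-dimensional matching. For every $\varepsilon>0$ and all large $p$, that problem has no polynomial-time approximation with coefficient $(12+\varepsilon)/p$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ \citep{lee2025asymptotically}. For one matroid there is an unconditional bound.

\begin{proposition}\label{prop:upper}
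For every $\varepsilon>0$, a randomized algorithm with coefficient $4^{-4/3}+\varepsilon$ needs $e^{\Omega_\varepsilon(n)}$ value queries in the worst case, for infinitely many $n$. This holds even if $f$ is submodular on $2^N$ and every set may be queried.
\end{proposition}
Appendix~\ref{app:upper} contains the proof. Since $0.1562/4^{-4/3}>0.99$, Algorithm~\ref{alg:offline} is within one percent of optimal.

\section{The online algorithm and its guarantees}\label{sec:online}
Algorithm~\ref{alg:offline} consults $f$ at every state, whereas an online learner must act first. This section gives a second comparison, in which the distribution of the action does not depend on $f$. Let $p=1$, and assume that the loops of the matroid have been removed.

\subsection{A first-order comparison for weighted random bases}\label{sec:firstorder}
Given positive weights $a_e$, let $X$ be a random base with $\Pr[X=B]$ proportional to $\prod_{e\in B}a_e$. Put $x_e=\Pr[e\in X]>0$, and let $X_e$ have the law of $X-e$ conditioned on $e\in X$. The learner will evaluate $e$ against random subsets of $X_e$, while the comparison with $O$ involves random subsets of $X$. The next lemma relates the two laws. For $\sigma\in(0,1)$ and $Y\in\I$, define
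\[
L_e(Y)=\frac{\Pr[X_e(\sigma)=Y]}{\Pr[X(\sigma)=Y]}.
\]
The denominator is positive, so $\E L_e(X(\sigma))=1$.

\begin{lemma}\label{lem:moment}
For every matroid, all positive weights and every non-loop $e$,
\[
\E\bigl[L_e(X(\sigma))^2\bigr]\le\frac1{1-\sigma}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:moment}. The bound does not depend on $x_e$, which matters because the learner may have given an element of $O$ an exponentially small weight.

Fix $\sigma=1/5$ and define, for $0\le\theta\le1/2$,
\[
\bar m(\theta)=\frac{e^{\sigma(\theta-1/2)}}{2(1-\theta)}\le1,\qquad
W_e(\theta)=\E\bigl[f(e\mid X_e(\sigma\theta))_+\bigr],\qquad
G=\sigma\int_0^{1/2}\bar m(\theta)W(\theta)\,d\theta.
\]

\begin{proposition}\label{prop:firstorder}
Let $\aon=\frac{11}{40}(1-e^{-1/10})>0.026$. For every $O\in\I$ and every base $B\supseteq O$,
\begin{equation}\label{eq:firstorder}
\aon f(O)-\E f(X(1/10))\le\ip{G}{\one_B-x}.
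\end{equation}
\end{proposition}
\begin{proof}
Let $Y=X(\sigma)$ and $g(\theta)=\E\,g_Y(\theta)$, so that $g(1/2)=\E f(X(1/10))$.

\emph{The comparator.} Given $X$ and $A\in\I$, extend $A$ to a base $A\cup X'$ with $X'\subseteq X\setminus A$. Then $|X\setminus X'|=|A|$ and $\rho_1(A,Y)\ge|A|-|Y\setminus X'|$. Hence $Y$ leaves room $1-\sigma$. Take $O^+$ and $\omega$ from Lemma~\ref{lem:basic}(b), and $R(Y)\subseteq O^+$ from Proposition~\ref{prop:room}. Form $R$ by keeping each $o\in R(Y)$ with probability $\min\{1,L_o(Y)\}$. By Lemma~\ref{lem:moment},
\[
\E(1-L_o(Y))_+=\tfrac12\E|1-L_o(Y)|\le\tfrac12\sqrt{\sigma/(1-\sigma)}=\tfrac14.
\]
Thus $\E\,\omega(R)\ge(1-\frac15-\frac14)\,\omega(O^+)$, and so $\E f(R)\ge\frac{11}{20}f(O)$. Since $\Pr[o\in R\mid Y]\le L_o(Y)$, a change of measure gives
\[
\E\bigl[\one_{\{o\in R\}}f(o\mid Y(\theta))_+\bigr]\le W_o(\theta),
\]
where $Y(\theta)$ is drawn independently of $R$ given $Y$. Sum over $o\in B$ and apply \eqref{eq:tangent} for each value of $(Y,R)$. This gives
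\begin{equation}\label{eq:comparatorside}
\ip{W(\theta)}{\one_B}\ge\tfrac{11}{20}(1-\theta)f(O)-g(\theta).
\end{equation}

\emph{The state.} Conditioning on the event $e\in Y$, which has probability $\sigma x_e$, and using \eqref{eq:derivative}, we get
\[
\sigma\ip{W(\theta)}{x}=\E\sum_{y\in Y}f\bigl(y\mid(Y-y)(\theta)\bigr)_+
=g'(\theta)+\E\sum_{y\in Y}f\bigl(y\mid(Y-y)(\theta)\bigr)_-.
\]
For $S\subseteq Y$, add to $S$ all $y\in Y\setminus S$ with $f(y\mid S)<0$. The result is feasible, so its value is nonnegative, and \eqref{eq:submodular} gives $\sum_{y\in Y\setminus S}f(y\mid S)_-\le f(S)$. Take $S=Y(\theta)$, which omits each $y$ with probability $1-\theta$. It follows that
\begin{equation}\label{eq:stateside}
\sigma\ip{W(\theta)}{x}\le g'(\theta)+\frac{g(\theta)}{1-\theta}.
\end{equation}

\emph{Integration.} We have $\bar m'=(\sigma+\frac1{1-\theta})\bar m$. So \eqref{eq:comparatorside} and \eqref{eq:stateside} give
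\[
\sigma\bar m(\theta)\ip{W(\theta)}{\one_B-x}\ge\tfrac{11}{40}\,\sigma e^{\sigma(\theta-1/2)}f(O)-(\bar mg)'(\theta).
\]
Integrate over $[0,1/2]$, and use $\bar m(1/2)=1$ and $g(0)\ge0$.
\end{proof}

\subsection{Regret bounds}\label{sec:regret}
Algorithm~\ref{alg:online} applies exponential weights \citep{freund1997decision} to the bases, with an unbiased estimate of $G$ as a linear reward.

\begin{algorithm}[ht]
\caption{Online maximization with two feasible value queries}\label{alg:online}
\DontPrintSemicolon
Set $\eta=10\sqrt{\ln n/(nT)}$ and $a_e=1$ for all $e$.\;
\For{$t=1,\ldots,T$}{
Draw a base $X$ with the current weights and play $S_t=X(1/10)$.\;
Draw $e$ uniformly from $N$ and $\theta$ uniformly from $[0,1/2]$. Draw a fresh $X_e$ and let $Q=X_e(\theta/5)$.\;
Query $f_t(Q+e)$ and $f_t(Q)$. Let $\widehat G_t=\frac n{10}\,\bar m(\theta)\,f_t(e\mid Q)_+\,\one_{\{e\}}$.\;
Multiply $a_e$ by $\exp(\eta\widehat G_{t,e})$.\;
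}
\end{algorithm}

\begin{theorem}\label{thm:regret}
For every matroid of rank $k$ and every oblivious adversary, Algorithm~\ref{alg:online} satisfies
\[
\Reg_{\aon}(T)\le\tfrac15k\sqrt{nT\ln n}.
\]
\end{theorem}
\begin{proof}
If $T<n\ln n$, the claim follows from $\Reg_{\aon}(T)\le\aon T$. Otherwise every entry of $\eta\widehat G_t$ lies in $[0,1]$. Let $x_t$ be the marginal vector at the start of round $t$, and let $Z_t$ be the sum of $\prod_{e\in B}a_e$ over all bases at that time. The vector $\widehat G_t$ has at most one nonzero entry, and $\exp(s)\le1+s+s^2$ on $[0,1]$. Hence
\[
\ln\frac{Z_{t+1}}{Z_t}\le\eta\ip{\widehat G_t}{x_t}+\eta^2\sum_ex_{t,e}\widehat G_{t,e}^2.
\]
The last sum has expectation at most $(k/n)(n/10)^2$. There are at most $n^k$ bases, so each base $B$ satisfies $\ln(Z_{T+1}/Z_1)\ge\eta\sum_t\ip{\widehat G_t}{\one_B}-k\ln n$. Therefore
\begin{equation}\label{eq:hedge}
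\E\sum_{t=1}^T\ip{\widehat G_t}{\one_B-x_t}\le\frac{k\ln n}{\eta}+\frac{\eta Tnk}{100}=\tfrac15k\sqrt{nT\ln n}.
\end{equation}
Given the past, the mean of $\widehat G_t$ is the vector $G$ for $f_t$ and the current weights. Choose $B$ to contain a best fixed set, and sum \eqref{eq:firstorder} over the rounds.
\end{proof}

Both $X$ and $X_e$ are weighted random bases, the second in the contraction by $e$. The basis exchange walk, started at a base of largest weight, samples such a law within total variation distance $\delta$ in time polynomial in $n$ and $\log(1/\delta)$ \citep{anari2019logconcave}. With $\delta=T^{-2}$, the whole run agrees with an exact run except with probability $2/T$. Each round therefore takes polynomial time, at an additive cost of at most $2$ in the regret.

The two query sets are independent, so the learner can play them. Following the blocking method of \citet{pedramfar2024linear}, we obtain a bandit guarantee.

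\begin{corollary}[Bandit feedback]\label{cor:bandit}
For every matroid, a polynomial-time learner that plays independent sets and observes only their values attains $\Reg_{\aon}(T)=O(k\sqrt{n\log n}\;T^{4/5})$.
\end{corollary}
\begin{proof}
Let $J=\lceil T^{2/5}\rceil$ and $b=\lfloor T/J\rfloor$. If $b<2J$ or $J<n\ln n$, the bound $\Reg_{\aon}(T)\le T$ suffices. Otherwise form $J$ blocks of $b$ rounds, and play $\emptyset$ in the fewer than $J$ remaining rounds. Run Algorithm~\ref{alg:online} with horizon $J$ on the block averages $\bar f$, which satisfy \eqref{eq:submodular} and take values in $[0,1]$.

In each block, assign $J$ rounds to $Q+e$ and $J$ other rounds to $Q$, uniformly at random. Play the action of Algorithm~\ref{alg:online} in the rest. This loses at most $2J$ per block. Replace $D=\bar f(e\mid Q)$ by the difference $\widehat D$ of the two observed means. Given $e$ and $Q$, each mean is unbiased and has variance at most $1/(4J)$. Jensen's inequality then gives
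\[
0\le\E[\widehat D_+]-D_+\le\E|\widehat D-D|\le J^{-1/2}.
\]
So every entry of $\E\widehat G-G$ lies in $[0,1/(10\sqrt J)]$, and
\[
\ip{G}{\one_B-x}\le\ip{\E\widehat G}{\one_B-x}+\frac{k}{10\sqrt J}.
\]
Since $\widehat D_+\in[0,1]$, inequality \eqref{eq:hedge} still holds, with horizon $J$. The regret is at most
\[
b\Bigl(\tfrac15k\sqrt{nJ\ln n}+\tfrac1{10}k\sqrt J\Bigr)+2J^2+J=O\bigl(k\sqrt{n\log n}\;T^{4/5}\bigr).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Submodularity on the feasible sets is enough for a constant-factor approximation over every matroid. Greedy insertion with random deletion attains $0.1562$ for one matroid and $1/(8p)$ for $p$ matroids, and neither the algorithm nor its analysis evaluates an infeasible set. A smaller constant is attainable against an adversary, even with bandit feedback. Two questions remain. The optimal offline coefficient for general matroids lies between $0.15622$ and $4^{-4/3}=0.15749\ldots$, and we have not determined it. We also do not know whether an efficient online learner can match the offline coefficient.

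\appendix

\section{Proof of Lemma~\ref{lem:moment}}\label{app:moment}
We use the following theorem of \citet{anari2021logconcave}: for every matroid, the polynomial $\sum_B\prod_{e\in B}z_e$, summed over its bases, is log-concave on the positive orthant. Rescaling the variables gives the same statement for weighted bases.

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Write $o$ for the fixed element. For $Y\in\I$ and $e\in N$, let
\[
\pi_e(Y)=\Pr[e\in X\setminus Y\mid Y\subseteq X].
\]
All bases have $k$ elements, so
\begin{align*}
\Pr[X(\sigma)=Y]&=\sigma^{|Y|}(1-\sigma)^{k-|Y|}\Pr[Y\subseteq X],\\
\Pr[X_o(\sigma)=Y]&=\sigma^{|Y|}(1-\sigma)^{k-1-|Y|}\Pr[Y\subseteq X]\,\pi_o(Y)/x_o.
\end{align*}
Thus $L_o(Y)=\pi_o(Y)/((1-\sigma)x_o)$, and it suffices to prove
\begin{equation}\label{eq:momentgoal}
\E\,\pi_o(X(\sigma))^2\le(1-\sigma)x_o^2.
\end{equation}

Reveal each element of $X$ after an independent exponential time of rate one, and let $Y_s$ be the set revealed by time $s$. It has the law of $X(1-\exp(-s))$. The likelihood of the history up to time $s$ is the same for all bases that contain $Y_s$. Hence $(Y_s)$ is a Markov chain that inserts $e$ at rate $\pi_e(Y_s)$. We claim that for every $Y\in\I$,
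\begin{equation}\label{eq:generator}
\sum_{e:\,\pi_e(Y)>0}\pi_e(Y)\bigl[\pi_o(Y+e)^2-\pi_o(Y)^2\bigr]\le-\pi_o(Y)^2.
\end{equation}
The claim gives $\frac d{ds}\E\,\pi_o(Y_s)^2\le-\E\,\pi_o(Y_s)^2$. Since $\pi_o(\emptyset)=x_o$, this implies \eqref{eq:momentgoal}.

If $\pi_o(Y)=0$, both sides of \eqref{eq:generator} vanish. Otherwise fix $Y$, write $\pi_e=\pi_e(Y)$, and index all vectors and matrices by the elements with $\pi_e>0$. Let $\Pi=\operatorname{diag}(\pi)$. Let $H$ have zero diagonal and entries $H_{ee'}=\Pr[e,e'\in X\mid Y\subseteq X]$ for $e\ne e'$. Define
\[
K=\Pi^{-1}(\pi\pi^\top-H)\Pi^{-1}.
\]
Then $K_{oo}=1$ and $\pi_o(Y+e)=H_{eo}/\pi_e=\pi_o(1-K_{eo})$, including for $e=o$. With $r=k-|Y|$ we have $\sum_e\pi_e=r$ and $\sum_eH_{eo}=(r-1)\pi_o$, so $\sum_e\pi_eK_{eo}=1$. The left side of \eqref{eq:generator} therefore equals
\[
\pi_o^2\sum_e\pi_e\bigl(K_{eo}^2-2K_{eo}\bigr)=\pi_o^2\bigl[(K\Pi K)_{oo}-2\bigr].
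\]

It remains to show $(K\Pi K)_{oo}\le1$. The polynomial $\E[\prod_{e\in X\setminus Y}z_e\mid Y\subseteq X]$ is a weighted basis polynomial of the contraction by $Y$. The Hessian of its logarithm at $z=\one$ is $H-\pi\pi^\top$, so log-concavity gives $K\succeq0$. The conditional covariance matrix of $\one_{X\setminus Y}$ is $H+\Pi-\pi\pi^\top=\Pi-\Pi K\Pi$, and it is positive semidefinite. Hence $A=\Pi^{1/2}K\Pi^{1/2}$ has all its eigenvalues in $[0,1]$, and $A^2\preceq A$. Equivalently, $K\Pi K\preceq K$. Thus $(K\Pi K)_{oo}\le K_{oo}=1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\subsection{A function of two variables}
Let $\gamma(v)=\bigl((1-v)-(1-v)^4\bigr)/3$. On $[0,1]$ it is nonnegative, and its maximum $4^{-4/3}$ is attained where $(1-v)^3=1/4$. For $u,v\ge0$ with $u+v\le1$ and $u<1$, put
\[
F(u,v)=\begin{cases}\gamma(v)+u\gamma'(v),&2u+v\le1,\\(1-u-v)\psi(u),&2u+v\ge1,\end{cases}
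\qquad
\psi(u)=\begin{cases}(1+16u^3)/3,&u\le1/2,\\u/(1-u),&u\ge1/2.\end{cases}
\]
At $u=1/2$, both formulas for $\psi$ have value $1$ and derivative $4$. On the line $2u+v=1$, both formulas for $F$ have value $u\psi(u)$ and gradient $\bigl((32u^3-1)/3,\,-\psi(u)\bigr)$. Hence $F$ is continuously differentiable. Its second derivatives on the three pieces are
\[
\begin{array}{l|ccc}
 & F_{uu} & F_{uv} & F_{vv}\\\hline
2u+v\le1 & 0 & -4(1-v)^2 & -4(1-v)(1-2u-v)\\
2u+v\ge1,\ u\le1/2 & 32u(1-2u-v) & -16u^2 & 0\\
u\ge1/2 & -2v/(1-u)^3 & -1/(1-u)^2 & 0
\end{array}
\]
and all of them are nonpositive. On the last two pieces, $0\le F\le(1-u)\psi(u)\le1$. On the first piece, $F$ interpolates linearly in $u$ between two values in $[0,1]$. So $0\le F\le1$.

Fix an integer $\ell\ge2$ and let $\delta=\ell^{-2}$. On the triangle $u,v\ge0$, $u+v\le1$, define
\[
\widetilde F(u,v)=\begin{cases}\gamma(u+v),&u\le\delta,\\F(u-\delta,v+\delta),&u\ge\delta.\end{cases}
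\]
Since $F(0,v)=\gamma(v)$ and $\nabla F(0,v)=(\gamma'(v),\gamma'(v))$, the function $\widetilde F$ is continuously differentiable. It is piecewise smooth with nonpositive second derivatives. Each of its partial derivatives is therefore nonincreasing in both variables. Moreover,
\begin{equation}\label{eq:hiddenvalue}
\widetilde F(1-1/\ell+\delta,\,0)=F(1-1/\ell,\,\delta)=(1-1/\ell)^2.
\end{equation}

\subsection{Hiding the optimum}
\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Choose $\ell$ so that $(4^{-4/3}+\varepsilon)(1-1/\ell)^2\ge4^{-4/3}+\varepsilon/2$. Let $k$ be a multiple of $\ell^2$, let $N$ consist of $k$ groups of $2\ell^2$ elements, and let the feasible sets be those of size at most $k$. Form $O$ by choosing one element from each group, uniformly and independently. For feasible $S$, put
\[
f_O(S)=\widetilde F\bigl(|S\cap O|/k,\ |S\setminus O|/k\bigr),\qquad f_0(S)=\gamma(|S|/k).
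\]
A marginal value of $f_O$ is the integral of a partial derivative of $\widetilde F$ over a segment of length $1/k$. So $f_O$ satisfies \eqref{eq:submodular}. Extend both functions to $2^N$ by \eqref{eq:extension}. The feasible minimum of $f_O$ is $f_O(\emptyset)=0$. By \eqref{eq:hiddenvalue}, some subset of $O$ has value $(1-1/\ell)^2$.

The two functions agree on infeasible sets and on sets with $|S\cap O|\le\delta k$. For a fixed feasible $S$, the count $|S\cap O|$ is a sum of $k$ independent indicators and has mean at most $\delta k/2$. By Hoeffding's inequality, it exceeds $\delta k$ with probability at most $\exp(-\delta^2k/2)$.

Consider an algorithm that makes at most $\kappa$ queries. Fix its random bits and run it on $f_0$. This determines at most $\kappa$ queries and one output, none of which depends on $O$. If $f_O$ agrees with $f_0$ on these sets, then the run on $f_O$ is identical and its output has value at most $4^{-4/3}$. Averaging over $O$ and the random bits, the output $S$ on $f_O$ satisfies
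\[
\E f_O(S)\le4^{-4/3}+(\kappa+1)\exp(-\delta^2k/2).
\]
Coefficient $4^{-4/3}+\varepsilon$ requires $\E f_O(S)\ge4^{-4/3}+\varepsilon/2$. Hence $\kappa+1\ge(\varepsilon/2)\exp(\delta^2k/2)$, which is exponential in $n=2\ell^2k$.
\end{proof}

\end{document}
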